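\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\B}{B_\star}
\newcommand{\Ts}{T_\star}
\newcommand{\cmin}{c_{\min}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\Js}{J^\star}
\newcommand{\tJ}{\widetilde J}
\newcommand{\tP}{\widetilde P}
\newcommand{\tL}{\widetilde L}
\newcommand{\tO}{\widetilde O}
\newcommand{\cP}{\mathcal P}

\title{A Short Proof of Near-optimal Regret for Stochastic Shortest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic shortest path (SSP) problem, a learner repeatedly steers an unknown Markov decision process to a goal state and pays for every step on the way.
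\citet{cohen2020} gave a regret bound of $\tO(\B|S|\sqrt{|A|K})$ over $K$ episodes, where $S$ and $A$ are the state and action sets and $\B$ bounds the optimal cost-to-go.
We give a short proof of this bound, with a smaller additive term.
The proof passes the optimistic cost-to-go through a concave function, after which the regret follows from one Cauchy--Schwarz inequality and one supermartingale. No variance is ever bounded.
We also show that the original algorithm needs a correction: its closed-form optimistic model can leave the confidence set, and the stated bound then fails. Our theorem is for the algorithm that optimizes within that set.
\end{abstract}

\section{Introduction}

Stochastic shortest path (SSP) models reinforcement learning tasks that last until a goal is reached.
The learner's own actions determine how long an episode takes, and when steps are cheap even a good policy may take very many of them.
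A regret analysis therefore cannot afford to pay for the number of steps.

\citet{cohen2020} were the first to overcome this difficulty.
Their main theorem bounds the regret of an optimistic algorithm with Bernstein-type confidence sets by $\tO(\B|S|\sqrt{|A|K})$, plus an additive term that depends on the smallest cost $\cmin$. The algorithm does not know $\B$.
Their proof classifies state-action pairs as known or unknown, and cuts time into intervals of cost $O(\B)$.
It bounds the total variance of each interval by optional stopping, moves between realized and expected sums with two martingale inequalities, and ends by solving a quadratic inequality for the total cost.

Here we prove the theorem without any of these steps.
We obtain the same leading term, with the same logarithmic factor, and an additive term in which $\cmin$ appears only inside the logarithm.

Our technique is as follows.
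Let $p$ and $q$ be the true and the optimistic distribution of the next state, and let $\tJ$ be the optimistic cost-to-go.
The means of $\tJ$ under $p$ and $q$ may differ by an amount proportional to the Hellinger distance $H(p,q)$, which is about $1/\sqrt N$ after $N$ visits. Such errors are too large to sum directly.
We exhibit a slightly concave function $\Phi$ for which the error in $\Phi(\tJ)$ is instead proportional to $H^2(p,q)$, that is, to about $1/N$.
These errors sum to a logarithm.
The price is that the slope of $\Phi$ is a little below one, and balancing the two effects gives $\sqrt K$.

One correction to the original statement is unavoidable.
The analysis of \citet{cohen2020} treats the optimistic model as a member of the confidence set, but the formula in their pseudocode need not produce a member.
With that formula the theorem is false, as a two-state example shows.
We keep their confidence sets, constants included, and their doubling of visit counts, and we minimize over the confidence set itself.

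\subsection{Related work}

Planning in SSP goes back to \citet{bertsekas1991}, and regret minimization in SSP to \citet{tarbouriech2020}.
Optimistic planning over confidence sets, doubling epochs, and the counting in Lemma~\ref{lem:count} come from UCRL2 \citep{jaksch2010}.

\citet{jafarnia2021} adapt the interval argument of \citet{cohen2020} to posterior sampling.
Other works reach the minimax rate $\tO(\B\sqrt{|S||A|K})$, which is better by $\sqrt{|S|}$ and which we do not recover.
\citet{cohen2021} do so by a reduction to finite-horizon learning.
\citet{tarbouriech2021} and \citet{chen2021} use variance-dependent bonuses, bound the total variance by a recursion, and add a further mechanism when $\B$ is unknown.
\citet{xu2026} use optimistic posterior sampling with known $\B$, and a self-bounding argument based on Freedman's inequality.
Each of these analyses has to control a sum of variances.

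Two finite-horizon works are closest to ours in technique.
\citet{wang2024}, following the use of Hellinger distance by \citet{foster2021} and others, derive horizon-free regret from a bound on cumulative squared Hellinger error. They pass through a mean-to-variance inequality and a bound on the total variance.
\citet{lee2025} separate variances from $1/N$ terms with a free parameter, and absorb the variances into a telescoping quadratic function of the value.
Our $\Phi$ plays the role of that quadratic.
Its form is chosen so that model error and sampling noise are both handled by the classical Cauchy--Schwarz bound on the Hellinger affinity.

\section{Preliminaries and Main Results}

An SSP instance has finite sets of states $S$ and actions $A$, with $|S|,|A|\ge2$, an initial state $\sinit\in S$ and a goal $g\notin S$.
Playing $a$ in $s$ costs $c(s,a)\in[0,1]$ and leads to a state drawn from a distribution $P_{s,a}$ on $S^+=S\cup\{g\}$.
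For distributions $p,q$ and a function $v$ on $S^+$ we write
\[
    q[v]=\sum_{x\in S^+}q(x)v(x),
    \qquad
    H^2(p,q)=\sum_{x\in S^+}\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2 .
\]
Logarithms are natural, $O(\cdot)$ hides only absolute constants, and all cost-to-go functions vanish at $g$.

A policy $\pi:S\to A$ is \emph{proper} if it reaches $g$ almost surely from every state.
Its expected total cost $J^\pi(s)$ from $s$ is then finite, and conditioning on the first step gives $J^\pi(s)=c(s,\pi(s))+P_{s,\pi(s)}[J^\pi]$.

\begin{assumption}\label{ass:proper}
Some policy is proper.
\end{assumption}

Let $\pi^\star$ be an optimal proper policy and write $\Js=J^{\pi^\star}$.
Let $\B$ and $\Ts$ bound, over all starting states, the expected cost and the expected time that $\pi^\star$ needs to reach $g$.
Our proofs never use the optimality of $\pi^\star$, so they apply to any proper comparator.

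\paragraph{Learning formulation.}
The learner knows $c$ but not $P$. It plays $K$ episodes, each running from $\sinit$ until $g$ is reached.
We number the steps of all episodes consecutively, and denote by $c_t$ the cost of step $t$ and by $\tau$ the total number of steps. The regret is
\[
    R_K=\sum_{t=1}^{\tau}c_t-K\Js(\sinit),
\]
with $R_K=\infty$ if $\tau=\infty$.

\subsection{Summary of results}

We fix $\delta\in(0,1)$ and keep Assumption~\ref{ass:proper} in force throughout.
Section~\ref{sec:bernstein} presents the algorithm and its analysis, and Appendix~\ref{sec:proofs} contains the complete proofs.

\paragraph{Positive costs.}
The main theorem is stated under the following assumption.

\begin{assumption}\label{ass:cmin}
Every cost is at least $\cmin>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:cmin} hold, let $K\ge1$, and put $L=\log\bigl(K\B|S||A|/(\delta\cmin)\bigr)$.
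With probability at least $1-\delta$, Algorithm~\ref{alg:main} completes all $K$ episodes and
\[
    R_K=O\Bigl(\B|S|\sqrt{|A|K}\,L+\B|S|^2|A|L^2\Bigr).
\]
\end{theorem}

The algorithm is given none of $\B$, $\Ts$, $\cmin$ and $K$.
Theorem~2.4 of \citet{cohen2020} has the same first term, and its second term is ours multiplied by $\sqrt{\B/\cmin}\ge1$.

\paragraph{Arbitrary costs.}
We remove Assumption~\ref{ass:cmin} as \citet{cohen2020} do, by raising small costs to $\epsilon$. Since costs are at most one, we may take $\B\le\Ts$.

\begin{corollary}\label{cor:general}
Let $K\ge|S|^2|A|$ and $\epsilon\in(0,1]$, and put $\tL=\log\bigl(K\Ts|S||A|/(\delta\epsilon)\bigr)$.
If Algorithm~\ref{alg:main} plans with the costs $\max\{c(s,a),\epsilon\}$, then with probability at least $1-\delta$,
\[
    R_K=O\Bigl(\B|S|\sqrt{|A|K}\,\tL+\bigl(\B|S|^2|A|+\epsilon\Ts K\bigr)\tL^2\Bigr).
\]
In particular, $\epsilon=|S|^2|A|/K$ gives $R_K=O\bigl(\B|S|\sqrt{|A|K}\,\tL+\Ts|S|^2|A|\tL^2\bigr)$.
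\end{corollary}

For this $\epsilon$, their Corollary~2.6 has $\B^{3/2}$ and $\Ts^{3/2}$ in place of $\B$ and $\Ts$.
It reaches a leading term linear in $\B$ only by using $\B$ to tune $\epsilon$.

\paragraph{Lower bound for the closed-form model.}
The next result, proved in Appendix~\ref{sec:lower}, shows why the planning step has to be corrected.

\begin{theorem}\label{thm:lower}
For every $K\ge16$ there is an instance with $|S|=|A|=\B=\Ts=2$ and $\cmin=8/K$ on which Algorithm~2 of \citet{cohen2020}, with the optimistic model of Eq.~\eqref{eq:closed} below, surely has $R_K\ge K/8$.
\end{theorem}

On this instance their Theorem~2.4 and Corollary~2.6 would both give $O(\sqrt K\log^2K)$ for fixed $\delta$.

\section{Bernstein-type Confidence Bounds}\label{sec:bernstein}

The algorithm works in \emph{epochs}, each of which lasts until some visit count doubles.
Let $N(s,a)$ be the number of visits to $(s,a)$ before the current epoch.
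Let $\bar P_{s,a}$ be the empirical distribution of the states that followed these visits, or the point mass at $g$ if there were none. Put
\[
    N_+(s,a)=\max\{N(s,a),1\},
    \qquad
    \beta(s,a)=\frac{\log\bigl(|S||A|N_+(s,a)/\delta\bigr)}{N_+(s,a)} .
\]
The confidence set $\cP(s,a)$ consists of the distributions $q$ on $S^+$ with
\begin{equation}\label{eq:conf}
    \bigl|q(x)-\bar P_{s,a}(x)\bigr|\le4\sqrt{\bar P_{s,a}(x)\beta(s,a)}+28\beta(s,a)
    \qquad\text{for all }x\in S^+ .
\end{equation}
During the epoch the learner is greedy for a nonnegative solution $\tJ$ of the optimistic Bellman equations
\begin{equation}\label{eq:bellman}
    \tJ(s)=\min_{a\in A}\ \min_{q\in\cP(s,a)}\bigl\{c(s,a)+q[\tJ]\bigr\}
    \qquad\text{for all }s\in S .
\end{equation}

\begin{algorithm}[t]
\caption{\sc Optimism within Bernstein-type confidence sets}
\label{alg:main}
\begin{algorithmic}
\STATE {\bf input:} $S$, $A$, costs $c$, confidence parameter $\delta$.
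\STATE {\bf initialization:} $n\gets0$, $N\gets0$; solve Eq.~\eqref{eq:bellman} for $\tJ$.
\FOR{episodes $k=1,2,\ldots$}
    \STATE $s\gets\sinit$.
    \WHILE{$s\ne g$}
        \STATE play an action $a$ that attains the minimum in Eq.~\eqref{eq:bellman} at $s$.
        \STATE record the next state $s'$ and set $n(s,a)\gets n(s,a)+1$.
        \IF{$n(s,a)\ge2N(s,a)$}
            \STATE begin a new epoch: set $N\gets n$, rebuild all confidence sets, and solve Eq.~\eqref{eq:bellman} for $\tJ$.
        \ENDIF
        \STATE $s\gets s'$.
    \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inner minimum in Eq.~\eqref{eq:bellman} is found greedily.
Start each coordinate of $q$ at its least allowed value, and hand out the remaining mass in increasing order of $\tJ$, respecting the upper limits in Eq.~\eqref{eq:conf}.
Eq.~\eqref{eq:bellman} can then be solved by extended value iteration or by linear programming.
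The pseudocode of \citet{cohen2020} instead plans in the model
\begin{equation}\label{eq:closed}
    \tP_{s,a}(x)=\max\Bigl\{\bar P_{s,a}(x)-4\sqrt{\bar P_{s,a}(x)\beta(s,a)}-28\beta(s,a),\,0\Bigr\}
    \qquad\text{for }x\in S,
\end{equation}
which gives \emph{all} the remaining mass to $g$. The correction thus amounts to enforcing Eq.~\eqref{eq:conf} at $x=g$ too.

\subsection{Analysis}\label{sec:analysis}

We first record three routine facts about optimistic algorithms. The new argument is in Lemmas~\ref{lem:key} and~\ref{lem:cost}.

\paragraph{Notation.}
At step $t$ the learner plays $a_t$ in $s_t$ and observes $s'_t\sim p_t$, where $p_t=P_{s_t,a_t}$.
Thus $s_{t+1}=s'_t$ unless the episode ends.
Let $\tJ_t$ and $\beta_t$ be the values of $\tJ$ and $\beta(s_t,a_t)$ in force when $a_t$ is chosen, and let $q_t\in\cP(s_t,a_t)$ attain the minimum in Eq.~\eqref{eq:bellman}, so that
\begin{equation}\label{eq:step}
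    c_t=\tJ_t(s_t)-q_t[\tJ_t].
\end{equation}
Ties are broken by a fixed rule, so all these quantities except $s'_t$ are determined by the first $t-1$ steps.
We write $\ell_T=\log(|S||A|T/\delta)$ and note that $\ell_T\ge1+\log T$.

\paragraph{High probability events.}
Let $\Omega$ be the event that $P_{s,a}\in\cP(s,a)$ for every pair $(s,a)$ in every epoch.
Up to constants, Eq.~\eqref{eq:conf} says that $\sqrt{q(x)}$ is within $\sqrt{\beta(s,a)}$ of $\sqrt{\bar P_{s,a}(x)}$. This gives both parts of the first lemma.

\begin{lemma}\label{lem:conf}
The event $\Omega$ has probability at least $1-\delta/2$. Any $p,q\in\cP(s,a)$ satisfy $H^2(p,q)\le384|S|\beta(s,a)$.
\end{lemma}

The second lemma is optimism, and the third follows from the doubling rule.

\begin{lemma}\label{lem:optimism}
Eq.~\eqref{eq:bellman} always has a nonnegative solution. On $\Omega$, every solution satisfies $\tJ\le\Js\le\B$.
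\end{lemma}

\begin{lemma}\label{lem:count}
At most $2|S||A|\ell_T$ epochs end in the first $T$ steps, and $\sum_{t=1}^T\beta_t\le2|S||A|\ell_T^2$.
\end{lemma}

\paragraph{Regret analysis.}
Fix a number $\eta\in(0,1/\B]$, used only in the analysis, and define for $x\ge0$
\[
    \Phi(x)=\frac1\eta\log\Bigl(2-\frac1{1+\eta x}\Bigr).
\]
We have $\Phi(0)=0$ and $1/\Phi'(x)=(1+\eta x)(1+2\eta x)$, which is at least $1$ everywhere and at most $1+5\eta\B$ on $[0,\B]$.
Hence $0\le\Phi(x)\le x$, and
\begin{equation}\label{eq:slope}
    \frac{x-y}{1+5\eta\B}\le\Phi(x)-\Phi(y)
    \qquad\text{whenever }0\le y\le x\le\B .
\end{equation}
So little is lost by measuring costs through $\Phi$. The gain is that a change of measure now costs only a \emph{squared} distance.

\begin{lemma}\label{lem:key}
For all distributions $p,q$ on $S^+$ and all $v:S^+\to[0,\infty)$,
\[
    p\bigl[e^{\eta\Phi(v)}\bigr]\le\exp\bigl(\eta\Phi(q[v])+H^2(p,q)\bigr).
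\]
\end{lemma}

The lemma is the Cauchy--Schwarz inequality for $\sum_x\sqrt{p(x)q(x)}$ with weights $1+\eta v$.
Because it bounds an exponential moment, it yields a supermartingale directly.
Telescoping $\Phi(\tJ_t)$ along the trajectory then bounds the cost at all times, whether or not the learner's policies are proper.

\begin{lemma}\label{lem:cost}
With probability at least $1-\delta$, for every integer $T$ with $1\le T\le\tau$,
\[
    \sum_{t=1}^Tc_t\le K\Js(\sinit)+5\eta\B^2K+\frac{4800|S|^2|A|\ell_T^2}{\eta}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by choosing $\eta$ to balance the last two terms.
Assumption~\ref{ass:cmin} enters only at this point: the left side is at least $\cmin T$, which forces $\tau<\infty$ and $\ell_\tau=O(L)$.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1991)]{bertsekas1991}
D.~P. Bertsekas and J.~N. Tsitsiklis.
An analysis of stochastic shortest path problems.
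\emph{Mathematics of Operations Research}, 16(3):580--595, 1991.

\bibitem[Chen et~al.(2021)]{chen2021}
L.~Chen, M.~Jafarnia-Jahromi, R.~Jain, and H.~Luo.
Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path.
In \emph{NeurIPS}, 2021. arXiv:2106.08377.

\bibitem[Cohen et~al.(2020)]{cohen2020}
A.~Cohen, H.~Kaplan, Y.~Mansour, and A.~Rosenberg.
Near-optimal regret bounds for stochastic shortest path.
In \emph{ICML}, 2020. Our references are to the February 2020 version, arXiv:2002.09869.

\bibitem[Cohen et~al.(2021)]{cohen2021}
A.~Cohen, Y.~Efroni, Y.~Mansour, and A.~Rosenberg.
Minimax regret for stochastic shortest path.
In \emph{NeurIPS}, 2021. arXiv:2103.13056.

\bibitem[Foster et~al.(2021)]{foster2021}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin.
The statistical complexity of interactive decision making.
arXiv:2112.13487, 2021.

\bibitem[Jafarnia-Jahromi et~al.(2021)]{jafarnia2021}
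M.~Jafarnia-Jahromi, L.~Chen, R.~Jain, and H.~Luo.
Online learning for stochastic shortest path model via posterior sampling.
arXiv:2106.05335, 2021.

\bibitem[Jaksch et~al.(2010)]{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Lee and Oh(2025)]{lee2025}
H.~Lee and M.~Oh.
Minimax optimal reinforcement learning with quasi-optimism.
In \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Okamoto(1959)]{okamoto1959}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Tarbouriech et~al.(2020)]{tarbouriech2020}
J.~Tarbouriech, E.~Garcelon, M.~Valko, M.~Pirotta, and A.~Lazaric.
No-regret exploration in goal-oriented reinforcement learning.
In \emph{ICML}, 2020.

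\bibitem[Tarbouriech et~al.(2021)]{tarbouriech2021}
J.~Tarbouriech, R.~Zhou, S.~S. Du, M.~Pirotta, M.~Valko, and A.~Lazaric.
Stochastic shortest path: minimax, parameter-free and towards horizon-free regret.
In \emph{NeurIPS}, 2021. arXiv:2104.11186.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Wang et~al.(2024)]{wang2024}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun.
Model-based RL as a minimalist approach to horizon-free and second-order bounds.
arXiv:2408.08994, 2024.

\bibitem[Xu et~al.(2026)]{xu2026}
Y.~Xu, X.~Wei, and C.~Chen.
OPSRL-SSP: optimistic posterior sampling for stochastic shortest path with minimax-optimal regret.
arXiv:2611.11337, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:conf}}

If $N(s,a)=0$ then $\beta(s,a)>1$ and $\cP(s,a)$ contains every distribution.
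For the other cases, draw the successors of each pair in advance as an i.i.d.\ sequence.
Fix $(s,a,x)$ and $n\ge1$. Let $r=P_{s,a}(x)$, let $\bar r$ be the frequency of $x$ among the first $n$ draws, and let $\beta=\log(|S||A|n/\delta)/n$.
By Theorem~\ref{thm:okamoto}, except with probability $2\bigl(\delta/(|S||A|n)\bigr)^4$ we have $|\sqrt r-\sqrt{\bar r}|\le2\sqrt\beta$, and hence
\[
    |r-\bar r|\le2\sqrt\beta\,\bigl(2\sqrt{\bar r}+2\sqrt\beta\bigr)=4\sqrt{\bar r\beta}+4\beta .
\]
The failure probabilities over all $(s,a,x,n)$ sum to at most $3\delta(|S|+1)/(|S||A|)^3\le\delta/2$.

For the second claim, let $r,\bar r\ge0$ satisfy $|r-\bar r|\le4\sqrt{\bar r\beta}+28\beta$, and let $d=|\sqrt r-\sqrt{\bar r}|$.
If $d>0$, dividing by $\sqrt r+\sqrt{\bar r}\ge\max\{\sqrt{\bar r},d\}$ gives $d\le4\sqrt\beta+28\beta/d$, so $d\le8\sqrt\beta$.
Thus $\sqrt p$ and $\sqrt q$ differ by at most $16\sqrt\beta$ in each coordinate, and $H^2(p,q)\le256(|S|+1)\beta\le384|S|\beta$. \qed

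\subsection{Proof of Lemma~\ref{lem:optimism}}

The right side of Eq.~\eqref{eq:bellman} is a monotone, continuous map of $\tJ$.
For small enough $\gamma>0$, each $\cP(s,a)$ contains the mixture of $\bar P_{s,a}$ and the point mass at $g$ with weights $1-\gamma$ and $\gamma$.
The map therefore sends $[0,1/\gamma]^S$ into itself, and its iterates from $0$ increase to a fixed point.

On $\Omega$, any solution has $\tJ(s)\le c(s,\pi^\star(s))+P_{s,\pi^\star(s)}[\tJ]$, while $\Js$ satisfies this with equality.
So $\tJ-\Js\le Q(\tJ-\Js)$, where $Q$ is the transition matrix of $\pi^\star$ restricted to $S$.
Iterating gives $\tJ-\Js\le Q^n(\tJ-\Js)$, and $Q^n\to0$ because $\pi^\star$ is proper. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix a pair $(s,a)$. Its visit count at least doubles from one epoch that it ends to the next, so it ends at most $1+\log_2T\le2\ell_T$ epochs.
At its $j$-th visit the doubling rule guarantees $j\le2N_+(s,a)$.
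Its contribution to $\sum_{t\le T}\beta_t$ is therefore at most $\ell_T\sum_{j\le T}2/j\le2\ell_T^2$. Now sum over the pairs. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Write $h=H^2(p,q)$, so that $\sum_x\sqrt{p(x)q(x)}=1-h/2$. By the Cauchy--Schwarz inequality,
\[
    1-h\le\Bigl(\sum_x\sqrt{p(x)q(x)}\Bigr)^2\le p\Bigl[\frac1{1+\eta v}\Bigr]\cdot\bigl(1+\eta q[v]\bigr).
\]
Consequently
\[
    p\bigl[e^{\eta\Phi(v)}\bigr]
    =2-p\Bigl[\frac1{1+\eta v}\Bigr]
    \le2-\frac{1-h}{1+\eta q[v]}
    \le e^{\eta\Phi(q[v])}+h
    \le e^{\eta\Phi(q[v])+h},
\]
where the last step uses $\Phi\ge0$ and $1+h\le e^h$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

For $t\le\tau$ let $h_t=H^2(p_t,q_t)$ and
\[
    X_t=\Phi\bigl(\tJ_t(s'_t)\bigr)-\Phi\bigl(q_t[\tJ_t]\bigr)-h_t/\eta ,
\]
and let $X_t=0$ for $t>\tau$.
By Lemma~\ref{lem:key}, the expectation of $e^{\eta X_t}$ given the first $t-1$ steps is at most $1$.
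So $\exp(\eta\sum_{t\le T}X_t)$ is a nonnegative supermartingale that starts at $1$.
By Theorem~\ref{thm:ville}, with probability at least $1-\delta/2$ we have $\sum_{t\le T}X_t\le\log(2/\delta)/\eta$ for all $T$.
Assume that this event and $\Omega$ both hold, which by Lemma~\ref{lem:conf} has probability at least $1-\delta$.

By Lemma~\ref{lem:optimism}, $0\le\tJ_t\le\Js\le\B$. Eqs.~\eqref{eq:step} and~\eqref{eq:slope} then give
\[
    \frac{c_t}{1+5\eta\B}
    \le\Phi\bigl(\tJ_t(s_t)\bigr)-\Phi\bigl(q_t[\tJ_t]\bigr)
    =\Phi\bigl(\tJ_t(s_t)\bigr)-\Phi\bigl(\tJ_t(s'_t)\bigr)+X_t+\frac{h_t}\eta .
\]
Sum over $t\le T$. The term $\Phi(\tJ_t(s_t))$ cancels against $-\Phi(\tJ_{t-1}(s'_{t-1}))$ unless step $t$ begins an episode or an epoch.
It is at most $\Js(\sinit)$ in the first case and at most $\B$ in the second, and the uncancelled terms $-\Phi(\cdot)$ are nonpositive.
Since $p_t,q_t\in\cP(s_t,a_t)$, Lemma~\ref{lem:conf} gives $h_t\le384|S|\beta_t$. By Lemma~\ref{lem:count} and $\B\le1/\eta$,
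\begin{align*}
    \frac1{1+5\eta\B}\sum_{t=1}^Tc_t
    &\le K\Js(\sinit)+2\B|S||A|\ell_T+\frac{\log(2/\delta)+768|S|^2|A|\ell_T^2}\eta\\
    &\le K\Js(\sinit)+\frac{800|S|^2|A|\ell_T^2}\eta .
\end{align*}
Multiply by $1+5\eta\B\le6$ and use $\Js(\sinit)\le\B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\B\ge\cmin$, we have $e^L\ge|S||A|\ge4$. Apply Lemma~\ref{lem:cost} with
\[
    \eta=\frac1{\B}\min\Bigl\{1,\ |S|L\sqrt{|A|/K}\Bigr\}.
\]
As $1/\eta\le\B K$, every finite $T\le\tau$ satisfies $\cmin T\le5000\B K|S|^2|A|\ell_T^2$.
Multiply by $|S||A|/(\delta\cmin)$, and use $|S|^2|A|\le e^{2L}$ and $\ell_T^2\le8e^{\ell_T/2}$, to get
\[
    e^{\ell_T}\le40000\,e^{3L}e^{\ell_T/2}\le e^{11L}e^{\ell_T/2}.
\]
So $\ell_T\le22L$ for every finite $T\le\tau$, and in particular $\tau$ is finite.
Lemma~\ref{lem:cost} at $T=\tau$ now gives $R_K=O(\eta\B^2K+|S|^2|A|L^2/\eta)$. The theorem follows because
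\[
    \eta\B^2K\le\B|S|\sqrt{|A|K}\,L
    \qquad\text{and}\qquad
    \frac{|S|^2|A|L^2}\eta=\max\Bigl\{\B|S|^2|A|L^2,\ \B|S|\sqrt{|A|K}\,L\Bigr\}.
\]
\qed

\subsection{Proof of Corollary~\ref{cor:general}}

Under the raised costs, the cost-to-go of $\pi^\star$ is at most $\Js+\epsilon\Ts\le\B+\epsilon\Ts\le2\Ts$.
Apply Theorem~\ref{thm:main} to these costs with comparator $\pi^\star$, with $\B+\epsilon\Ts$ in place of $\B$ and $\epsilon$ in place of $\cmin$. Its logarithmic factor is at most $2\tL$.
The true costs do not exceed the raised ones, so
\[
    R_K\le\epsilon\Ts K+O\Bigl((\B+\epsilon\Ts)\bigl(|S|\sqrt{|A|K}\,\tL+|S|^2|A|\tL^2\bigr)\Bigr).
\]
It remains to note that $|S|\sqrt{|A|K}$ and $|S|^2|A|$ are both at most $K$. \qed

\section{Lower Bound for the Closed-form Model}\label{sec:lower}

This appendix is not used in the upper bounds.
Lemma~B.13 of \citet{cohen2020} asserts that $|\tP_{s,a}(x)-P_{s,a}(x)|=O\bigl(\sqrt{P_{s,a}(x)\beta}+\beta\bigr)$ for all $x\in S^+$, where $\beta=\beta(s,a)$.
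This fails at $x=g$, since Eq.~\eqref{eq:closed} can give the goal mass of order $\sqrt\beta$ when $P_{s,a}(g)=0$.
A cheap self-loop then looks attractive for too long.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\epsilon=8/K\le1/2$ and $S=\{\sinit,u\}$. At $\sinit$ both actions cost $\epsilon$ and lead to $u$.
At $u$, the action \emph{exit} costs $1$ and leads to $g$, and the action \emph{wait} costs $\epsilon$ and leads back to $u$.
The optimal policy exits, so $\Js(\sinit)=1+\epsilon$ and $\B=\Ts=2$ are valid bounds. The regret is $\epsilon$ times the number of waits.

The first step ends the first epoch, so every action at $u$ comes from a policy that is optimal in the model of Eq.~\eqref{eq:closed}.
Write $N_+$ and $\beta$ for the values at $(u,\text{wait})$, and note that $\beta\ge1/N_+$.
In that model a wait reaches $g$ with probability at least $\min\{1,4\sqrt\beta\}\ge1/\sqrt{N_+}$, and otherwise stays at $u$.
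Always waiting thus has cost-to-go at most $\epsilon\sqrt{N_+}$, which is strictly less than the cost of exiting while $N_+<\epsilon^{-2}$.
The learner therefore waits at least $\epsilon^{-2}$ times, and $R_K\ge1/\epsilon=K/8$.
\end{proof}

\section{Concentration inequalities}

\begin{theorem}[\citealp{ville1939}]\label{thm:ville}
If $(Z_T)_{T\ge0}$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P[\sup_TZ_T\ge z]\le1/z$ for all $z>0$.
\end{theorem}

\begin{theorem}[\citealp{okamoto1959}]\label{thm:okamoto}
If $\bar r$ is the average of $n$ independent Bernoulli variables with mean $r$, then $\mathbb P\bigl[|\sqrt{\bar r}-\sqrt r|>z\bigr]\le2e^{-nz^2}$ for all $z>0$.
\end{theorem}

The second statement is Chernoff's bound $e^{-n\,\mathrm{KL}(y\|r)}$ for the tail beyond $y$, combined with $\mathrm{KL}(y\|r)\ge(\sqrt y-\sqrt r)^2$.

\end{document}
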